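# The Exact Order of Clustering for Optimal Sine Transform Based Preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal sine transform based preconditioner $s(A)$ is the matrix nearest to $A$ in the Frobenius norm among those diagonalized by the discrete sine transform. Chan, Ng and Wong proved that the spectra of $s(T_n)^{-1}T_n$ cluster properly at 1 when the Toeplitz matrices $T_n$ are generated by a positive continuous even function $f$. We determine, for nonnegative even integrable $f\ne0$, when this cluster exists and how tight it is. It exists if and only if $f=\omega e^{\varphi}$, where $\omega$ is $1$, $2\pm2\cos\theta$ or $4\sin^2\theta$ and $\varphi$ has vanishing mean oscillation. In that case the supremum over $n$ of one plus the sum of the $k$ largest deviations $|\lambda-1|$ is comparable, uniformly in $k$, to one plus the sum of the first $k$ errors of best rational approximation to $\varphi$ in BMO. This estimate, and a two-sided version for each fixed $n$, hold whenever $e^\varphi$ is a Muckenhoupt $A_2$ weight, with constants depending only on its $A_2$ characteristic. As a consequence we find, for every $0<p<\infty$, all $f$ for which $\sum|\lambda-1|^p$ is bounded in $n$.

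**Key Words.** Toeplitz matrix, discrete sine transform, preconditioning, rational approximation, Muckenhoupt weight.

**AMS(MOS) Subject Classifications.** 65F08, 65F10, 15B05, 41A20, 47B35.

## 1 Introduction

We consider symmetric positive definite Toeplitz systems $T_n\mathbf x=\mathbf b$, solved by the preconditioned conjugate gradient (PCG) method. The speed of the method with a preconditioner $B_n$ is governed by the eigenvalues of $B_n^{-1}T_n$. These are *properly clustered at* 1 if for every $\epsilon>0$ there are $M$ and $N$ such that, for $n>N$, at most $M$ of them satisfy $|\lambda-1|>\epsilon$. To obtain a rate of convergence one must also know how $M$ depends on $\epsilon$.

By a *generating function* we mean a nonnegative, even, integrable function $f$ on the circle which is not almost everywhere zero. If $t_a(f)$ are its Fourier coefficients, then $T_n=T_n(f)=[t_{a-b}(f)]_{a,b=1}^n$ is real and positive definite. Let $S$ be the discrete sine transform matrix. The optimal sine transform based preconditioner, an analogue of T. Chan's circulant [5], is
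$$s(A)=S\,\mathrm{diag}(SAS)\,S .$$

The main theorem of Chan, Ng and Wong [2, Theorem 4] gives a proper cluster for $s(T_n)^{-1}T_n$ when $f$ is positive and continuous. Serra Capizzano [17] placed this result in a Korovkin theory covering many matrix algebras. Sine transform preconditioners for functions with zeros of even order were studied by Di Benedetto [7], Di Benedetto and Serra Capizzano [8] and Serra Capizzano [18]; the last paper shows that $s(T_n)$ can then be a poor choice. Noutsos, Serra Capizzano and Vassalos [14] treated zeros of fractional order, for a preconditioner built from samples of $f$.

Quantitative results are known for circulants. Trefethen [19] used rational approximation of $f$ to bound the convergence rate with Strang's preconditioner, and Chan and Yeung [4] obtained rates for positive Hölder functions from Jackson's theorem. Yeung and Chan [21] showed that jumps produce logarithmically many outliers with T. Chan's preconditioner. We know of no earlier result that characterizes proper clustering for $s(T_n)$, or that gives matching upper and lower bounds for the cluster of an arbitrary such $f$.

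The purpose of this paper is to do both. We show that a generating function gives a proper cluster if and only if
$$f=\omega e^{\varphi},\qquad \omega\in\Omega:=\{1,\ 2-2\cos\theta,\ 2+2\cos\theta,\ 4\sin^2\theta\},\tag{1}$$
with $\varphi$ real, even and of vanishing mean oscillation. Such an $f$ may vanish and may be unbounded. Order the eigenvalues $\lambda_{n,j}$ by decreasing distance from 1, and let $\rho_j(\varphi)$ be the BMO distance from $\varphi$ to the rational functions of $\cos\theta$ of degree at most $j$. Our main estimate is
$$1+\sup_n\sum_{j\le k}|\lambda_{n,j}-1|\ \asymp\ 1+\sum_{j<k}\rho_j(\varphi),\qquad k=1,2,\dots\tag{2}$$
It holds whenever $e^\varphi$ in (1) is an $A_2$ weight, and the constants depend only on the $A_2$ characteristic. For the same class we bound the sum for each fixed $n$ from both sides, with $e^\varphi$ replaced by its smoothings at scales of order $1/n$. This also covers cases with no proper cluster.

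The nearest relative of (2) that we know comes from prediction theory. Peller and Khrushchev [16], [15] showed that the canonical correlations between the past and future of a stationary process are in $\ell^p$ exactly when its density is $|Q|^2e^\varphi$, with $Q$ a polynomial and $\varphi$ in the Besov space $B_p^{1/p}$. The underlying Hankel–Toeplitz pencil entered preconditioning with Chan and Strang [3]. This limiting object does not control $s(T_n)^{-1}T_n$ by itself: it admits polynomials $Q$ with arbitrary zeros on the circle, whereas (1) admits only four. Our upper bound instead differentiates the finite preconditioned matrix along the path $\omega e^{t\varphi}$.

In §2 we prove the upper bound. In §3 we prove the lower bounds and the main theorem, and deduce the convergence rate of the PCG method. Examples and concluding remarks are in §4.

## 2 Optimal Sine Transform Preconditioner for Muckenhoupt Weights

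We write $z=e^{i\theta}$ and $\int g=\frac1{2\pi}\int_{-\pi}^{\pi}g\,d\theta$, and $\langle g\rangle_I$ for the mean of $g$ over an arc $I$. For $\mathbf x\in\mathbb C^n$ put $\hat x=\sum_{a=1}^nx_az^a$, so that $\mathbf x^*T_n(f)\mathbf x=\int f|\hat x|^2$.

Let $m=n+1$ and $\theta_j=j\pi/m$, and let $I_j$ be the arc of length $\pi/m$ centered at $\theta_j$. The symmetric orthogonal matrix $S$ has columns $\mathbf s_j=\sqrt{2/m}\,(\sin a\theta_j)_{a=1}^n$. The eigenvalues of $s(T_n(f))$ are
$$d_j=\int f|\hat s_j|^2,\qquad j=1,\dots,n.$$
The matrix $J=T_n(\cos\theta)$ satisfies $J\mathbf s_j=\cos\theta_j\,\mathbf s_j$. Moreover,
$$\cos\theta\;\hat x=\widehat{Jx}+\tfrac12(x_1+x_nz^m),\qquad T_n(\sin^2\theta)=I-J^2-\tfrac14(\mathbf e_1\mathbf e_1^t+\mathbf e_n\mathbf e_n^t).\tag{3}$$

For a bounded operator $A$, let $\sigma_j(A)$ be its distance from the operators of rank less than $j$. The Ky Fan norms are $\|A\|_{(k)}=\sum_{j\le k}\sigma_j(A)$. They satisfy $\|VAW\|_{(k)}\le\|V\|\|A\|_{(k)}\|W\|$ and, for square matrices, $\|\mathrm{diag}A\|_{(k)}\le\|A\|_{(k)}$.

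**Definition 1** *For a weight $w$ and a real function $\varphi$, put*
$$[w]=\sup_I\langle w\rangle_I\langle 1/w\rangle_I,\qquad \|\varphi\|_*=\sup_I\langle|\varphi-\langle\varphi\rangle_I|\rangle_I .$$
*The classes $A_2$ and BMO are defined by finiteness of these quantities, and VMO is the closure of the trigonometric polynomials in BMO. We denote by $\mathcal A_K$ the set of functions $f=\omega w$ with $\omega\in\Omega$, $w$ even and $[w]\le K$. For such $f$ we write $\varphi=\log w$.*

**Definition 2** *Let $\delta_{n,1}\ge\dots\ge\delta_{n,n}$ be the numbers $|\lambda-1|$, where $\lambda$ runs over the eigenvalues of $s(T_n(f))^{-1}T_n(f)$, and let $\delta_{n,j}=0$ for $j>n$. Let $\mathcal R_j$ be the set of functions $p_1(\cos\theta)/p_2(\cos\theta)$, where $p_1,p_2$ are real polynomials of degree at most $j$ and $p_2$ has no zero in $[-1,1]$. For real even $\psi$ put $\rho_j(\psi)=\inf_{r\in\mathcal R_j}\|\psi-r\|_*$. Finally, put*
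$$\Delta_{n,k}(f)=1+\sum_{j=1}^k\delta_{n,j},\qquad R_k(\psi)=1+\sum_{j=0}^{k-1}\rho_j(\psi).$$

In statements about $\mathcal A_K$ or about weights with $[w]\le K$, the letters $C,c$ denote positive constants depending only on $K$. We write $A\asymp B$ for $cB\le A\le CB$, using the positive semidefinite order for matrices. The following facts are standard; see also [9, Chapter VI].

**Lemma 1 (Hunt, Muckenhoupt and Wheeden [11]; Coifman, Rochberg and Weiss [6])** *Let $[w]\le K$.*

*(a) The Hardy–Littlewood maximal operator $\mathcal M$, and the Fourier projection onto any finite or infinite interval of frequencies, have norm at most $C$ on $L^2(w)$.*

*(b) We have $\log w\in$ BMO. There are $\eta>0$ and $K'$, depending only on $K$, such that $[we^u]\le K'$ for all real $u$ with $\|u\|_*\le\eta$.*

Part (b) is the usual combination of the reverse Hölder and John–Nirenberg inequalities. Our first step is an inequality of Marcinkiewicz–Zygmund type; compare [13].

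**Lemma 2** *Let $f\in\mathcal A_K$ and $\mathbf x=\sum_j\alpha_j\mathbf s_j$. Then*
$$\int f|\hat x|^2\asymp\sum_{j=1}^n\omega(\theta_j)\,e^{\langle\varphi\rangle_{I_j}}|\alpha_j|^2 .$$
*In particular, $d_j\asymp\omega(\theta_j)e^{\langle\varphi\rangle_{I_j}}$ and $T_n(f)\asymp s(T_n(f))$.*

**Proof:** Jensen's inequality gives $e^{\langle\varphi\rangle_I}\le\langle w\rangle_I\le Ke^{\langle\varphi\rangle_I}$. So it suffices to compare the integral with $\Sigma=\sum_{j=1}^n\omega(\theta_j)\langle w\rangle_{I_j}|\alpha_j|^2$.

A trigonometric polynomial $p$ of degree at most $2m$ is reproduced by a de la Vallée Poussin kernel of modulus at most $Cm(1+m|\theta|)^{-2}$. Hence $|p(\theta_j)|\le C\inf_{I_j}\mathcal Mp$. By Lemma 1(a),
$$\frac1m\sum_{j\bmod 2m}\langle v\rangle_{I_j}|p(\theta_j)|^2\le C\int v|p|^2\qquad\text{for }v=w\text{ and }v=1/w.\tag{4}$$
Write $\omega=|q(z)|^2$, where $q=\sum q_\nu z^\nu$ is $1$, $1-z$, $1+z$ or $1-z^2$. Since $\alpha_j=(\hat x(\theta_j)-\hat x(-\theta_j))/(i\sqrt{2m})$, inequality (4) with $p=q\hat x$ gives $\Sigma\le C\int f|\hat x|^2$.

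For the converse, put $\alpha_{-j}=-\alpha_j$. Let $(y_a)$ be the odd $2m$-periodic extension of $\mathbf x$, and define
$$u_a=\sum_\nu q_\nu y_{a-\nu}=\frac1{i\sqrt{2m}}\sum_{0<|j|\le n}\alpha_j\,q(e^{-i\theta_j})e^{ia\theta_j},\qquad h_W=\sum_{a\in W}u_az^a .$$
Since $y_0=y_m=0$, we have $q\hat x=h_{[1,m]}$ if $\deg q\le1$. If $q=1-z^2$, then $u_1=2x_1$ and $u_{m+1}=-2x_n$, so $q\hat x=\frac12(h_{[1,m]}+h_{[2,m+1]})$.

Let $W$ be either interval, and let $g$ be the Fourier projection of $wh_W$ onto $W$. We use the Cauchy–Schwarz inequality together with $1\le\langle w\rangle_I\langle1/w\rangle_I$, then (4), and then Lemma 1(a) for $1/w$:
$$\int w|h_W|^2=\frac1{i\sqrt{2m}}\sum_{0<|j|\le n}\alpha_jq(e^{-i\theta_j})\overline{g(-\theta_j)}
\le C\Sigma^{1/2}\Big(\int\frac{|g|^2}{w}\Big)^{1/2}\le C\Sigma^{1/2}\Big(\int w|h_W|^2\Big)^{1/2}.$$
Thus $\int w|h_W|^2\le C\Sigma$, and $\int f|\hat x|^2\le C\Sigma$ follows. □

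We now view the preconditioned matrix as a Gram matrix. Define $U:\mathbb C^n\to L^2$ by
$$U\mathbf e_j=d_j^{-1/2}f^{1/2}\hat s_j,$$
and put $X=U^*U$. The matrix $X$ is similar to $s(T_n)^{-1}T_n$ and has unit diagonal. Hence $\Delta_{n,k}=1+\|X-I\|_{(k)}$. Lemma 2 gives $\|U\mathbf a\|\asymp\|\mathbf a\|$. Below, functions act on $L^2$ by multiplication.

**Lemma 3** *Let $f\in\mathcal A_K$.*

*(a) If $\psi\in$ BMO is real and even, and $\Lambda=\mathrm{diag}(\langle\psi\rangle_{I_j})$, then $\|\psi U-U\Lambda\|\le C\|\psi\|_*$.*

*(b) If $r\in\mathcal R_\nu$, there is a diagonal matrix $\Lambda'$ such that $rU-U\Lambda'$ has rank at most $4\nu$ and norm at most $C\|r\|_*$.*

**Proof:** (a) We use the Cauchy integral method of [6]. We may assume that $\psi$ is not constant. Let $F(\zeta)=e^{\zeta\psi}Ue^{-\zeta\Lambda}$ for $|\zeta|\le\eta/(2\|\psi\|_*)$, and put $\xi=2\,\mathrm{Re}\,\zeta$. Lemma 1(b) gives $fe^{\xi\psi}\in\mathcal A_{K'}$. Applying Lemma 2 to this function, we get
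$$\|F(\zeta)\mathbf a\|^2\le C\sum_j\omega(\theta_j)e^{\langle\varphi+\xi\psi\rangle_{I_j}}\,e^{-\xi\langle\psi\rangle_{I_j}}\,d_j^{-1}|a_j|^2\le C\|\mathbf a\|^2 .$$
By dominated convergence $F$ is analytic inside the disc. Cauchy's estimate for $F'(0)=\psi U-U\Lambda$ proves (a).

(b) Let $r=p_1(\cos\theta)/p_2(\cos\theta)$ and $\Lambda_0=\mathrm{diag}(r(\theta_j))$. Suppose that the first $\nu$ and last $\nu$ entries of $\mathbf y$ vanish. By (3), $\widehat{p_l(J)y}=p_l(\cos\theta)\hat y$ for $l=1,2$. Thus, for $\mathbf x=p_2(J)\mathbf y$, applying $S\Lambda_0S=p_1(J)p_2(J)^{-1}$ to $\mathbf x$ multiplies $\hat x$ by $r$. Since $p_2(J)$ is invertible, $rU-U\Lambda_0$ vanishes on a subspace $V$ of codimension at most $2\nu$.

Let $\Lambda$ be as in (a) with $\psi=r$. For $\mathbf a\in V$,
$$\|(\Lambda_0-\Lambda)\mathbf a\|\le C\|U(\Lambda_0-\Lambda)\mathbf a\|=C\|(rU-U\Lambda)\mathbf a\|\le C_1\|r\|_*\|\mathbf a\|.$$
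Therefore at most $2\nu$ entries of $\Lambda_0-\Lambda$ exceed $C_1\|r\|_*$ in modulus. Let $\Lambda'$ agree with $\Lambda$ at these entries and with $\Lambda_0$ at the others. Then $\mathrm{rank}(\Lambda'-\Lambda_0)\le2\nu$ and $\|\Lambda'-\Lambda\|\le C_1\|r\|_*$, which gives both claims. □

**Lemma 4** *Let $f\in\mathcal A_K$. For real even $\psi\in$ BMO put $\mathcal L\psi=\psi U-U\,\mathrm{diag}(U^*\psi U)$. Then*
$$\|\mathcal L\psi\|_{(k)}\le C\sum_{j<k}\rho_j(\psi).$$

**Proof:** Let $\Lambda$ be any diagonal matrix and $Z=\psi U-U\Lambda$. Since $U^*U$ has unit diagonal, $\mathcal L\psi=Z-U\,\mathrm{diag}(U^*Z)$. So $\|\mathcal L\psi\|_{(k)}\le C\|Z\|_{(k)}$, and Lemma 3 yields
$$\|\mathcal L\psi\|_{(k)}\le Ck\|\psi\|_*,\qquad \|\mathcal Lr\|_{(k)}\le C\nu\|r\|_*\quad(r\in\mathcal R_\nu).$$
Let $2^L\le k<2^{L+1}$, and choose $r_l\in\mathcal R_{2^l-1}$ with $\|\psi-r_l\|_*\le\rho_{2^l-1}(\psi)+\epsilon$. Write
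$$\psi=r_0+\sum_{l<L}(r_{l+1}-r_l)+(\psi-r_L).$$
The map $\mathcal L$ is linear and annihilates the constant $r_0$. Also $r_{l+1}-r_l\in\mathcal R_{3\cdot2^l}$. Applying the two bounds and letting $\epsilon\to0$, we obtain
$$\|\mathcal L\psi\|_{(k)}\le C\sum_{l\le L}2^l\rho_{2^l-1}(\psi)\le 2C\sum_{j<2^L}\rho_j(\psi).\qquad\square$$

**Theorem 1** *If $f\in\mathcal A_K$, then $\Delta_{n,k}(f)\le CR_k(\varphi)$ for all $n$ and $k$.*

**Proof:** For $0\le t\le1$ let $f_t=\omega e^{t\varphi}$, and let $U_t,X_t,\mathcal L_t$ be the corresponding objects. Jensen's inequality gives $[w^t]\le[w]^t\le K$. By Lemma 1(b), $e^{t\varphi}$ is integrable for $t$ in a neighborhood of $[0,1]$, so $U_t$ is continuously differentiable. Since $\dot d_j/d_j=(U_t^*\varphi U_t)_{jj}$, we have
$$\dot U_t=\tfrac12\mathcal L_t\varphi,\qquad \dot X_t=\dot U_t^*U_t+U_t^*\dot U_t .$$
Integrating and using Lemma 4, we get $\|X_1-X_0\|_{(k)}\le C\sum_{j<k}\rho_j(\varphi)$.

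If $\omega\neq4\sin^2\theta$, then $T_n(\omega)$ is a polynomial in $J$, and $X_0=I$. If $\omega=4\sin^2\theta$, then (3) gives $T_n(\omega)=4(I-J^2)-F$, where $F$ has rank at most 2. By positivity of $T_n(\omega)$ and Lemma 2,
$$0\le F\le4(I-J^2)\le C\,s(T_n(\omega)).$$
Thus $X_0$ is a diagonal matrix minus a matrix $Y$ of rank at most 2 and norm at most $C$. As $X_0$ has unit diagonal, $X_0-I=\mathrm{diag}Y-Y$. Hence $\|X_0-I\|_{(k)}\le C$ in every case. □

## 3 Order of Clustering in Solving Toeplitz Systems

In this section we show that Theorem 1 can be reversed, and that every proper cluster arises from (1). We begin with the facts we need on the Hankel matrices $\Gamma(\psi)=[t_{a+b-1}(\psi)]_{a,b\ge1}$. For $1\le p<\infty$, the Besov space $B_p^{1/p}$ consists of the $\psi\in L^p$ with
$$|\psi|_p^p:=\int_{-\pi}^{\pi}\!\int_{-\pi}^{\pi}\frac{|\psi(\theta+h)-2\psi(\theta)+\psi(\theta-h)|^p}{h^2}\,d\theta\,dh<\infty .$$

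**Lemma 5 (Nehari, Fefferman, Kronecker, Adamyan–Arov–Krein [1], Peller; see [15])** *Let $\psi\in L^2$ be real.*

*(a) $\|\Gamma(\psi)\|\asymp\|\psi\|_*$, with absolute constants.*

*(b) The distance from a bounded Hankel matrix $\Gamma$ to the Hankel matrices of rank at most $j$ is $\sigma_{j+1}(\Gamma)$.*

*(c) A Hankel matrix $[c_{a+b-1}]$ is bounded and of rank at most $j$ if and only if $\sum_{a\ge1}c_az^a$ is rational of degree at most $j$ with no pole in $|z|\le1$.*

*(d) For $1\le p<\infty$, $\sum_j\sigma_j(\Gamma(\psi))^p\asymp|\psi|_p^p$, with constants depending on $p$.*

For real even $\psi$ it follows that
$$c\,\sigma_{j+1}(\Gamma(\psi))\le\rho_j(\psi),\qquad \rho_{2j}(\psi)\le C\sigma_{j+1}(\Gamma(\psi)),\qquad \sum_j\rho_j(\psi)^p\asymp|\psi|_p^p .\tag{5}$$
The first inequality holds because $\Gamma(r)$ has rank at most $j$ for $r\in\mathcal R_j$. For the second, take the entrywise real part of an approximant from (b). It has rank at most $2j$, so by (c) it comes from a rational function $g$ with real coefficients. Then $g(z)+g(1/z)\in\mathcal R_{2j}$, and (a) applies. The third relation follows from the first two and (d).

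For a generating function $v$, let $\Pi_W$ be the orthogonal projection of $L^2(v)$ onto the closed span of $\{z^a:a\in W\}$. Put
$$H_\ell(v)=[t_{a+b}(v)]_{a,b=1}^\ell,\qquad Z_\ell(v)=T_\ell(v)^{-1/2}H_\ell(v)T_\ell(v)^{-1/2},\qquad \gamma_k(v,\ell)=\|Z_\ell(v)\|_{(k)} .$$
The nonzero singular values of $Z_\ell(v)$ are those of $\Pi_{[-\ell,-1]}\Pi_{[1,\ell]}$. As $\ell\to\infty$ they increase to those of $\Pi_{(-\infty,-1]}\Pi_{[1,\infty)}$, by strong convergence of the projections. We denote the Ky Fan norms of this last operator by $\gamma_k(v,\infty)$.

We shall also use the matrices $G_p=S\,\mathrm{diag}(2\cos p\theta_j)\,S$ for integer $p$. If $(y_a)$ is the odd $2m$-periodic extension of $\mathbf x$, then
$$(G_p\mathbf x)_a=y_{a+p}+y_{a-p}.\tag{6}$$

**Lemma 6** *If $f=\omega w\in\mathcal A_K$ and $n\ge4\ell$, then $\gamma_k(w,\ell)\le C\Delta_{n,k}(f)$.*

**Proof:** Put $T=T_n(f)$, $B=s(T)$ and $E=T-B$. Let $\mathbf x$ be supported in $[1,\ell]$, and let $\ell<p\le n-\ell$. By (6), $\widehat{G_px}=z^p(\hat x(\theta)-\hat x(-\theta))$. Hence
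$$\mathbf x^*G_pTG_p\mathbf x=2\mathbf x^*T\mathbf x-2\mathbf x^*H_\ell(f)\mathbf x .$$
On the other hand, $G_pBG_p=B(2I+G_{2p})$. Therefore $2H_\ell(f)$ is the leading $\ell$-by-$\ell$ block of
$$2E-G_pEG_p-BG_{2p}.$$

Average this over $p=\ell+1+a+b$ with $0\le a,b<L:=\lceil n/4\rceil$. All these $p$ are in the allowed range. The $j$th eigenvalue of the average of $G_{2p}$ has modulus at most $2/(L\sin\theta_j)^2$. Since $\sum_j\sin^{-2}\theta_j=n(n+2)/3$, this average has trace norm at most 16. Also $G_p$ commutes with $B$, and $\|G_p\|\le2$. Thus $H_\ell(f)$ is the leading block of a matrix $B^{1/2}YB^{1/2}$ with
$$\|Y\|_{(k)}\le3\|B^{-1/2}EB^{-1/2}\|_{(k)}+8 .$$
As $B\le CT$ by Lemma 2, we get $\gamma_k(f,\ell)\le C\Delta_{n,k}(f)$.

Finally, write $\omega=|q|^2$ as before, with $e=\deg q\le2$. Multiplication by $q$ is an isometry from $L^2(f)$ to $L^2(w)$. It maps the spans with frequencies $[1,\ell]$ and $[-\ell,-1]$ onto subspaces of codimension $e$ in the spans with frequencies $[1,\ell+e]$ and $[-\ell,e-1]$. The latter contain the spans that define $\gamma_k(w,\ell)$. Hence $\gamma_k(w,\ell)\le\gamma_k(f,\ell)+4$. □

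**Lemma 7** *If $w$ is even and $[w]\le K$, then $R_k(\log w)\le C(1+\gamma_k(w,\infty))$.*

**Proof:** Let $\varphi=\log w$. Let $P$ be the Fourier projection onto $[1,\infty)$, let $P'=I-P$, and let $\dagger$ denote the adjoint in $L^2(w)$. We have
$$P-P^\dagger=P'^\dagger P-(P'^\dagger P)^\dagger,\qquad P'^\dagger P=P'^\dagger\,\Pi_{(-\infty,0]}\Pi_{[1,\infty)}\,P .$$
The projection $\Pi_{(-\infty,0]}-\Pi_{(-\infty,-1]}$ has rank at most one. So Lemma 1(a) gives $\|P-P^\dagger\|_{(k)}\le C(1+\gamma_k(w,\infty))$. The same bound holds for the unitarily equivalent operator $A=\tilde P-\tilde P^*$ on $L^2$, where $\tilde P=w^{1/2}Pw^{-1/2}$.

We pass from $A$ to $\varphi$ by the logarithmic mean inequality of Kosaki [12], whose short proof we include. The probability density $\mu(u)=\frac\pi2\,\mathrm{sech}^2(\pi u)$ has Fourier transform $x/(2\sinh(x/2))$. Hence, for a bounded real function $\phi$ and a bounded operator $Y$,
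$$\phi Y-Y\phi=\int_{\mathbb R}e^{iu\phi}\big(e^{\phi/2}Ye^{-\phi/2}-e^{-\phi/2}Ye^{\phi/2}\big)e^{-iu\phi}\mu(u)\,du .$$
This is checked block by block when $\phi$ takes finitely many values, and follows in general by uniform approximation.

Let $\chi$ be the indicator function of $\{|\varphi|\le L\}$, and take $\phi=\chi\varphi$ and $Y=\chi P\chi$. The operator in parentheses is $\chi A\chi$, so $\|\phi Y-Y\phi\|_{(k)}\le\|A\|_{(k)}$. Since $\varphi\in L^2$, for $a,b\ge1$ we have
$$\langle(\phi Y-Y\phi)z^a,z^{1-b}\rangle\longrightarrow t_{a+b-1}(\varphi)\qquad(L\to\infty).$$
Thus every finite section of $\Gamma(\varphi)$, and therefore $\Gamma(\varphi)$ itself, has $k$th Ky Fan norm at most $\|A\|_{(k)}$. Now apply (5). □

For the estimates at fixed $n$ we need a positive smoothing kernel with rapid decay.

**Definition 3** *Let $\beta$ be the Parzen window, equal to $1-6x^2+6|x|^3$ for $|x|\le\frac12$, to $2(1-|x|)^3$ for $\frac12\le|x|\le1$, and to $0$ otherwise. For an integer $\ell\ge1$ put $w_\ell=\sum_a\beta(a/\ell)\,t_a(w)z^a$.*

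The Fourier transform of $\beta$ is $\frac34(\sin(\xi/4)/(\xi/4))^4$. By Poisson summation, $w_\ell=\Phi_\ell*w$, where
$$0\le\Phi_\ell(h)\le C\ell(1+\ell|h|)^{-4}\quad(|h|\le\pi),\qquad \Phi_\ell(h)\ge c\ell\quad(|h|\le1/\ell).\tag{7}$$

**Lemma 8** *Let $w$ be even with $[w]\le K$. Then:*

*(a) $[w_\ell]\le C$;*

*(b) $T_n(\omega w_\ell)\asymp T_n(\omega w)$ for all $\omega\in\Omega$ and $n\le\ell$;*

*(c) $\gamma_k(w_\ell,\infty)\le C\gamma_k(w,\ell)$.*

**Proof:** For arcs $I\subset I'$, the definition of $[w]$ gives
$$\frac{|I|}{|I'|}\langle w\rangle_I\le\langle w\rangle_{I'}\le K\frac{|I'|}{|I|}\langle w\rangle_I .\tag{8}$$
Let $\bar w(\theta)$ be the mean of $w$ over the arc of length $1/\ell$ centered at $\theta$. By (8), $\bar w(\theta-h)\le K(1+\ell|h|)^2\bar w(\theta)$. Cutting the convolution into arcs of length $1/\ell$ and using (7), we obtain $w_\ell\asymp\bar w$. Consequently
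$$w_\ell(\theta-h)\le C(1+\ell|h|)^2w_\ell(\theta).\tag{9}$$
Fubini's theorem and (8) also give $\langle w_\ell\rangle_I\asymp\langle w\rangle_I$ for $|I|\ge1/\ell$. With Lemma 2 this proves (b).

The same comparison holds for $1/w$, and $1/w_\ell\le(1/w)_\ell$ by Jensen's inequality. This bounds $\langle w_\ell\rangle_I\langle1/w_\ell\rangle_I$ for $|I|\ge1/\ell$. For shorter arcs use (9). This proves (a).

For (c), let $D_h=\mathrm{diag}(e^{-iah})_{a=1}^\ell$ and $A=T_\ell(w_\ell)$. Then
$$H_\ell(w_\ell)=\frac1{2\pi}\int_{-\pi}^\pi\Phi_\ell(h)\,D_hH_\ell(w)D_h\,dh .$$
By (9), $\|A^{1/2}D_{\pm h}A^{-1/2}\|\le C(1+\ell|h|)$. By (b), $A\asymp T_\ell(w)$. By (7), $\int\Phi_\ell(h)(1+\ell|h|)^2\le C$. Hence $\gamma_k(w_\ell,\ell)\le C\gamma_k(w,\ell)$.

For $\ell'>\ell$, the matrix $H_{\ell'}(w_\ell)$ vanishes outside its leading $\ell$-by-$\ell$ block. Truncation to the frequencies $[1,\ell]$ has norm at most $C$ in $L^2(w_\ell)$, by (a) and Lemma 1(a). So $\gamma_k(w_\ell,\ell')\le C\gamma_k(w_\ell,\ell)$, and we let $\ell'\to\infty$. □

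**Theorem 2** *Let $f=\omega w\in\mathcal A_K$. For all $k\ge1$,*
$$cR_k(\log w)\le\liminf_{n\to\infty}\Delta_{n,k}(f)\le\sup_n\Delta_{n,k}(f)\le CR_k(\log w).\tag{10}$$
*Moreover, for all $k\ge1$ and $n\ge4$, with $m=n+1$,*
$$c\max_{\ell\le n/4}R_k(\log w_\ell)\le\Delta_{n,k}(f)\le C\max_{\ell\in\{2m,4m,8m\}}R_k(\log w_\ell).\tag{11}$$
*The constants depend only on $K$.*

**Proof:** The upper bound in (10) is Theorem 1. Lemma 6 gives $\gamma_k(w,\infty)\le C\liminf_n\Delta_{n,k}(f)$, so the lower bound follows from Lemma 7.

For $\ell\le n/4$, Lemmas 7, 8 and 6 give
$$R_k(\log w_\ell)\le C(1+\gamma_k(w_\ell,\infty))\le C(1+\gamma_k(w,\ell))\le C\Delta_{n,k}(f).$$

It remains to prove the upper bound in (11). We have $\beta(x)-12\beta(x/2)+32\beta(x/4)=21$ for $|x|\le\frac12$. Since $T_n(\omega w)$ involves only the $t_a(w)$ with $|a|\le m$,
$$21\,T_n(f)=T_n(\omega w_{2m})-12\,T_n(\omega w_{4m})+32\,T_n(\omega w_{8m}).$$
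The same identity holds for the errors $E_n(g):=T_n(g)-s(T_n(g))$, by linearity. Put $B=s(T_n(f))$. For each of the three values of $\ell$, Lemma 8(b) gives $s(T_n(\omega w_\ell))\le CB$. Hence, by Lemma 8(a) and Theorem 1,
$$\|B^{-1/2}E_n(\omega w_\ell)B^{-1/2}\|_{(k)}\le C\Delta_{n,k}(\omega w_\ell)\le CR_k(\log w_\ell).$$
The triangle inequality completes the proof. □

We now drop the assumption $f\in\mathcal A_K$. From here on constants may depend on $f$, unless we say otherwise.

**Lemma 9 (Szegő; Helson and Sarason [10]; see [15, Chapter 8])** *Let $f$ be a generating function, and take the projections in $L^2(f)$.*

*(a) If $\log f\notin L^1$, then $\Pi_{[1,\infty)}=\Pi_{(-\infty,-1]}=I$. If $\log f\in L^1$, then $\Pi_{[p,\infty)}\to0$ strongly as $p\to\infty$.*

*(b) If $\|\Pi_{(-\infty,-1]}\Pi_{[p,\infty)}\|\to0$, then $f=|Q|^2e^\varphi$, where $Q$ is a polynomial with all its zeros on the unit circle and $\varphi\in$ VMO is real.*

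A real function $\varphi\in$ VMO is the sum of a trigonometric polynomial and a function of arbitrarily small BMO norm. So Lemma 1(b) shows that $e^{t\varphi}\in A_2$ for every real $t$.

**Lemma 10** *Let $f$ be a generating function for which the spectra of $s(T_n)^{-1}T_n$ are properly clustered at 1. Then (1) holds with a real even $\varphi\in$ VMO.*

**Proof:** Put $B_n=s(T_n)$. Its entries are
$$(B_n)_{ab}=\frac2m\sum_jd_j\sin a\theta_j\sin b\theta_j=\frac1{2m}\mathrm{tr}\big((G_{a-b}-G_{a+b})T_n\big).$$
By (6), all but at most $2|p|$ diagonal entries of $G_pT_n$ equal $2t_p$, and the others have modulus at most $2t_0$. So $(B_n)_{ab}\to t_{a-b}-t_{a+b}$. In other words, the leading $\ell$-by-$\ell$ block of $T_n-B_n$ tends to $H_\ell(f)$.

Let $0<\epsilon\le\frac12$, and let $M$ be the corresponding bound on the number of outliers. For large $n$,
$$\sigma_{M+1}\big(T_n^{-1/2}(T_n-B_n)T_n^{-1/2}\big)\le2\epsilon .$$
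Restrict the forms $T_n-B_n$ and $T_n$ to vectors supported in $[1,\ell]$, and let $n\to\infty$. This gives $\sigma_{M+1}(Z_\ell(f))\le2\epsilon$ for every $\ell$. Hence $\Pi_{(-\infty,-1]}\Pi_{[1,\infty)}$ is compact.

By Lemma 9(a), $\log f\in L^1$ and $\Pi_{[p,\infty)}\to0$ strongly. Compactness then gives the hypothesis of Lemma 9(b), so $f=|Q|^2e^\varphi$ with $\varphi\in$ VMO.

It remains to show that $Q$ has no zeros other than simple ones at $\pm1$. By (3),
$$\hat s_j=\frac{\sin\theta_j}{\sqrt{2m}}\cdot\frac{1-(-1)^jz^m}{\cos\theta-\cos\theta_j},\qquad\text{so}\qquad d_j\ge\frac{\sin^2\theta_j}{4m}\,(t_0-|t_m|).$$
Since $t_m\to0$, for large $n$ we obtain
$$B_n\ge\frac cn(I-J^2)\ge\frac cn\,T_n(\sin^2\theta).\tag{12}$$

Let $e^{i\vartheta}$ be a zero of $Q$ of multiplicity $\nu$. Put $\nu_0=1$ if $e^{i\vartheta}=\pm1$, and $\nu_0=0$ otherwise. Suppose that $\nu\ge\nu_0+1$. Fix a subspace of $C_c^\infty(0,1)$ of finite dimension $L$. For $\chi$ in its $L^2$ unit sphere, put
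$$x_a=n^{-1/2}\chi(a/n)e^{-ia\vartheta}.$$
The following estimates are uniform in $\chi$.

The polynomial $g=(1-e^{i(\theta-\vartheta)})^\nu\hat x$ has $O(n)$ coefficients, each of size $O(n^{-\nu-1/2})$. Hence
$$\mathbf x^*T_n\mathbf x\le C\int|g|^2e^\varphi\le C\|g\|_\infty\|g\|_2\|e^\varphi\|_2=O(n^{1/2-2\nu}).$$
On the other hand,
$$n^{2\nu_0}\,\mathbf x^*T_n(\sin^2\theta)\mathbf x=\frac{n^{2\nu_0}}4\sum_{a\in\mathbb Z}|x_{a+1}-x_{a-1}|^2 .$$
This tends to $\sin^2\vartheta>0$ if $\nu_0=0$, and to $\|\chi'\|_2^2\ge c$ if $\nu_0=1$. By (12), $\mathbf x^*B_n\mathbf x\ge cn^{-1-2\nu_0}$.

Thus $\mathbf x^*T_n\mathbf x/\mathbf x^*B_n\mathbf x=O(n^{-1/2})$ on a subspace of dimension $L$, and at least $L$ eigenvalues tend to zero. Since $L$ is arbitrary, this contradicts the proper cluster. So $|Q|^2$ is a constant multiple of an element of $\Omega$. We absorb the constant into $\varphi$, which is even because $f$ and $\omega$ are. □

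We can now state the main theorem.

**Theorem 3** *Let $f$ be a nonnegative even integrable function, not almost everywhere zero. The spectra of $s(T_n(f))^{-1}T_n(f)$ are properly clustered at 1 if and only if $f=\omega e^\varphi$ with $\omega\in\Omega$ and a real even $\varphi\in$ VMO.*

*In that case there is a constant $C$, depending only on $[e^\varphi]$, such that all eigenvalues lie in $[C^{-1},C]$ and*
$$C^{-1}R_k(\varphi)\le\liminf_{n\to\infty}\Delta_{n,k}(f)\le\sup_n\Delta_{n,k}(f)\le CR_k(\varphi),\qquad k\ge1 .$$
*In particular, for every $n$, fewer than $k$ eigenvalues satisfy $|\lambda-1|>CR_k(\varphi)/k$, and $R_k(\varphi)/k\to0$.*

**Proof:** Necessity is Lemma 10. If $\varphi\in$ VMO is real and even, then $[e^\varphi]<\infty$, so Lemma 2 and Theorem 2 apply. Real cosine polynomials approximate $\varphi$ in BMO. Hence $\rho_j(\varphi)\to0$ and $R_k(\varphi)/k\to0$. Finally, $\delta_{n,k}\le\Delta_{n,k}/k\le CR_k(\varphi)/k$, which gives the cluster. □

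Theorem 4 of [2] is the clustering assertion in the case where $\omega=1$ and $\varphi$ is continuous. The two-sided estimate also gives direct and inverse theorems for the size of the cluster. We use the standard fact that $B_1^1$ is a Banach algebra of continuous functions, in which trigonometric polynomials are dense and positive functions have logarithms; see [15].

**Corollary 1** *Let $f$ be a generating function.*

*(a) For $1<p<\infty$, there is a proper cluster with $M=O(\epsilon^{-p})$ as $\epsilon\to0$ if and only if (1) holds with $\rho_j(\varphi)=O(j^{-1/p})$.*

*(b) For $1\le p<\infty$, $\sup_n\sum_j\delta_{n,j}^p<\infty$ if and only if (1) holds with $\varphi\in B_p^{1/p}$.*

*(c) For $0<p<1$, $\sup_n\sum_j\delta_{n,j}^p<\infty$ if and only if every $T_n(f)$ is tridiagonal.*

**Proof:** In (a) and (b), either condition places us in the case described by Theorem 3.

(a) If $M=O(\epsilon^{-p})$, then $\limsup_n\delta_{n,j}=O(j^{-1/p})$. Hence $k\rho_{k-1}\le R_k=O(k^{1-1/p})$. Conversely, $\rho_j=O(j^{-1/p})$ gives $\delta_{n,k}\le CR_k/k=O(k^{-1/p})$ for all $n$.

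(b) By (10), the sequence $(1+\delta_{n,1},\delta_{n,2},\dots)$ is weakly majorized by $C(1+\rho_0,\rho_1,\dots)$. The reverse holds, with another fixed constant, on any given initial segment once $n$ is large. Weak majorization implies the corresponding inequality of $\ell^p$ norms for $p\ge1$. Now use (5).

(c) If $T_n$ is tridiagonal, then $s(T_n)=T_n$. Conversely, suppose that the sums are bounded for some $p<1$. They are then bounded for $p=1$, so $f\in B_1^1$ by (b).

For an $n$-by-$n$ matrix let $\tau(A)=\sum_{j>\sqrt n}\sigma_j(A)$. This is the trace norm distance from $A$ to the matrices of rank at most $\sqrt n$, so it is 1-Lipschitz in that norm. Since $\sigma_j(E_n(f))\le\|f\|_\infty\delta_{n,j}=O(j^{-1/p})$, we have $\tau(E_n(f))\to0$.

For the generating function 1 we have $U^*\mathcal L\psi=SE_n(\psi)S$. By Lemma 4 and (5), the trace norm of $E_n(\psi)$ is therefore at most $C|\psi|_1$.

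Let $g$ be a real cosine polynomial and let $n$ be large. By [2, Lemma 2], $T_n(g)$ is the sum of a matrix diagonalized by $S$, the matrix $H_n(g)$, and the matrix $H_n(g)$ with rows and columns reversed. Thus $E_n(g)$ differs by a matrix of bounded rank from
$$-\frac1m\,S\,\mathrm{diag}(h_g(\theta_j))\,S,\qquad h_g(\theta)=4\sum_{a,b\ge1}t_{a+b}(g)\sin a\theta\sin b\theta .$$
By interlacing, $\tau(E_n(g))\to\int|h_g|$. Combining these facts gives $\int|h_g|\le C|f-g|_1$.

Expanding the products of sines, we find for $\nu\ge0$ that
$$t_\nu(h_g)-t_{\nu+2}(h_g)=(\nu+3)\,t_{\nu+2}(g)-\max(\nu-1,0)\,t_\nu(g).$$
Letting $g\to f$ in $B^1_1$ gives $(\nu+3)t_{\nu+2}(f)=\max(\nu-1,0)\,t_\nu(f)$. By induction, $t_\nu(f)=0$ for all $\nu\ge2$. □

Finally we turn to the PCG method, using the argument of Winther [20]. Let $f\in\mathcal A_K$ and $k<n$, and let $\lambda_1,\dots,\lambda_k$ be the eigenvalues farthest from 1. The polynomial $\prod_{j\le k}(1-x/\lambda_j)$ vanishes at these eigenvalues. At the others its modulus is at most $\prod_{j\le k}2\delta_{n,j}/\lambda_j$. By Lemma 2, Theorem 1 and the arithmetic–geometric mean inequality, the iterates $\mathbf x_k$ satisfy
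$$\|\mathbf x-\mathbf x_k\|_{T_n}\le\Big(\frac{CR_k(\varphi)}k\Big)^k\|\mathbf x-\mathbf x_0\|_{T_n},\tag{13}$$
with $C$ depending only on $K$. Thus every proper cluster gives superlinear convergence, uniformly in $n$. Each iteration costs $O(n\log n)$ operations, and so does the solution to a fixed relative accuracy in this norm.

## 4 Examples and Concluding Remarks

We first apply the results to the four test functions of [2]:

(i) $\sum_a(1+|a|)^{-1.1}z^a$, (ii) $\theta^4+1$, (iii) $\theta^2$, (iv) $\sum_a(1+|a|)^{-1}z^a$.

The experiments in [2] needed between four and six iterations for all of them, although the theorem there covers only (i) and (ii).

For (i), the coefficients are the moments of a positive measure on $(0,1)$. So $f$ is a mixture of Poisson kernels and is bounded below by a positive constant. Also $\Gamma(f)$ is positive semidefinite with finite trace. By Lemma 5(d), $f\in B_1^1$, and hence $\log f\in B_1^1$.

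For (ii) take $\omega=1$, and for (iii) take $\omega=2-2\cos\theta$. In both cases $\varphi$ is Lipschitz on the circle and $\varphi'$ has bounded variation, so $\varphi\in B_1^1$. Thus in cases (i)–(iii) the sum $\sum_j|\lambda_{n,j}-1|$ is bounded in $n$, and the factor in (13) is at most $(C/k)^k$.

Function (iv) equals $-1-2\,\mathrm{Re}(\bar z\log(1-z))$. It is again a mixture of Poisson kernels, with $f\asymp\log(2\pi/|\theta|)$ and $f'=O(1/|\theta|)$. Put $g(u)=\log f(\pi e^{-u})$ for $u\ge0$, so that $|g'(u)|\le C/(1+u)$. Since $f$ is even, the substitution $\theta=\pi e^{-u}$ gives, for $p>1$,
$$|\log f|_p^p\le C\int_0^\infty\!\!\int_0^\infty\frac{|g(u+h)-g(u)|^p}{\sinh^2(h/2)}\,du\,dh\le C\|g'\|_p^p\int_0^\infty\frac{h^p\,dh}{\sinh^2(h/2)}<\infty .$$
So this unbounded function gives a proper cluster. No $\log(f/\omega)$ is bounded, so none is in $B_1^1$. By Corollary 1, $\sum_j|\lambda_{n,j}-1|^p$ is bounded exactly when $p>1$.

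Next let $\varphi$ in (1) be Hölder continuous of order $0<\alpha<1$. Jackson's theorem gives $\rho_j(\varphi)=O(j^{-\alpha})$. There are then $O(\epsilon^{-1/\alpha})$ outliers, uniformly in $n$, and the factor in (13) is at most $(Ck^{-\alpha})^k$. The corresponding bound of [4] for Strang's preconditioner has an additional logarithm per step and requires $f>0$.

To illustrate (11), let $f=\omega w$ with $\omega\in\Omega$. Suppose that $w$ is even, of bounded variation, bounded below by a positive constant, and has at least one jump. Put $\varphi_\ell=\log w_\ell$. We have $\|\varphi_\ell'\|_1\le C$, and Bernstein's inequality for $w_\ell$ gives $\|\varphi_\ell''\|_1\le C\ell$. Hence
$$|\varphi_\ell|_1\le C\int_0^\pi\min(h,\ell h^2)\,h^{-2}\,dh=O(\log\ell).$$
The seminorm $|\cdot|_2$ can equivalently be defined by first differences, so $|\varphi_\ell|_2\asymp|w_\ell|_2$. By Wiener's theorem on jumps, the Cesàro means of $a^2t_a(w)^2$ have a positive limit. Therefore, for large $\ell$,
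$$|\varphi_\ell|_2^2\ge c\sum_{1\le a\le\ell/2}a\,t_a(w)^2\ge c\log\ell .$$
From (5), (11) and the boundedness of $\delta_{n,1}$ we conclude that, for large $n$,
$$\sum_j|\lambda_{n,j}-1|\asymp\sum_j|\lambda_{n,j}-1|^2\asymp\log n .$$
For each sufficiently small $\epsilon$, the number of outliers therefore has exact order $\log n$. This is a counterpart for $s(T_n)$ of the result of [21], and it allows the zeros of $\omega$.

We close with two remarks on the form of the estimates. The additive 1 in (2) cannot be omitted: for $f=2+\cos\theta$ all deviations vanish while $\rho_0(\log f)>0$, and for $f=4\sin^2\theta$ all $\rho_j$ vanish while $s(T_n)\ne T_n$ for $n\ge3$. Also, the sums cannot be replaced by individual terms. For $f=2+\cos2\theta$ the numbers $\rho_j(\log f)$ decay geometrically, yet by Corollary 1(c) the deviations are not uniformly in $\ell^p$ for any $p<1$.
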